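# The Width of the Weak Signal Band in Penalized Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Qu call a regression coefficient a weak signal if the adaptive Lasso selects it with intermediate probability. Under an orthogonal design, the weak signals form a band a few standard errors wide between noise and strong signals. We ask how wide this band can be when the design is not orthogonal. For the ordinary Lasso, its width is at most a fixed multiple of the least-squares standard error, for every full-rank design. For the adaptive Lasso, we find the exact order of the largest width under a Gaussian design with $n$ observations and $p\le n/2$ covariates. In units of $\sigma/\sqrt n$ it is $\min\{\ell,\,1+(\ell^2p/n^{7/8})^{2/3}\}$, where $\ell$ is the standardized selection threshold. We also show that the order of the three signal levels is preserved for $p$ below $\sqrt{2\pi n}$, and that above this dimension a strong signal can become noise by growing larger.

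## 1. Introduction

The Lasso [11] and the adaptive Lasso [14] estimate coefficients and select variables in one step. Their selection consistency theory sorts coefficients into zeros and large values. In a finite sample, however, some coefficients are selected in one replication of an experiment and missed in the next.

Shi and Qu [10] made this intermediate class an object of study. They label a coefficient as noise, weak or strong according to its probability of being selected, and they choose a confidence interval according to the estimated label. Under an orthogonal design, the labels have two basic properties. They are ordered by the magnitude of the coefficient, and the weak label occupies a band that is narrow compared with the selection threshold (their Lemma 1). Their simulations use Gaussian covariates, for which it is not known how far these properties extend.

Earlier work treats neighbouring questions. Zhang, Shi, Zhu, Wang and Qu [13] extend weak signal identification to likelihood models with correlated covariates, by approximating the selection probability of a one-step estimator. Pötscher and Schneider [8, 9] give exact distributions that apply to the adaptive Lasso under orthogonal designs. The closest work is that of Amann and Schneider [1], who treat general designs of fixed dimension uniformly in the parameter. With a common tuning parameter, they show that the estimation error, on the scale of the threshold, has a nonrandom limit. For other selectors, Ke and Wang [6] compute Hamming errors, and Celentano, Montanari and Wei [5] describe the Lasso under Gaussian designs. To our knowledge, the width of the weak band has not been studied beyond the orthogonal case.

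In this paper, we determine when each of the two properties fails under a Gaussian design, uniformly over the other coefficients. The ordering fails at $p=\sqrt{2\pi n}$. The band stays narrow much longer, until $p=n^{7/8+o(1)}$, and we obtain its exact order through this transition. The widening is caused by the randomness of the adaptive weights, which can make the shrinkage bias Cauchy distributed on the scale of the threshold itself.

Section 2 sets up the model. Section 3 defines the width and gives bounds for an arbitrary design. Section 4 contains the two main theorems, and Section 5 discusses them. Proofs are in the Appendix.

## 2. Penalized Least Squares and Detection Probability

Let $y=X\theta+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$, the matrix $X$ has rank $p$, and $X_j^TX_j=n$. The adaptive Lasso of [10] minimizes
$$\frac1{2n}\|y-X\theta\|^2+\lambda\sum_{j=1}^p\frac{|\theta_j|}{|\hat\theta^{LS}_j|}.$$
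We work in units of $\sigma/\sqrt n$. Put
$$G=\frac{X^TX}{n},\quad \Sigma=G^{-1},\quad \mu=\frac{\sqrt n\,\theta}{\sigma},\quad z=\frac{\sqrt n\,\hat\theta^{LS}}{\sigma},\quad \ell=\frac{\sqrt{n\lambda}}{\sigma}.$$
Then $z\sim N(\mu,\Sigma)$, and the rescaled estimator $\hat b$ minimizes
$$\tfrac12(b-z)^TG(b-z)+\sum_jw_j|b_j|,\qquad w_j=\ell^2/|z_j|.\tag{2.1}$$
The ordinary Lasso is (2.1) with nonrandom weights.

We study the first coefficient. Its least-squares standard error is $\sqrt V$, where $V=\Sigma_{11}\ge1$, and its detection probability is
$$P_d(\mu)=P_\mu(\hat b_1\ne0).$$
This probability is always conditional on $X$.

## 3. Weak Signal Band under a General Design

### 3.1. Width and order

Fix $0<\gamma^w<\gamma^s<1$. Following [10], the coefficient is *noise* if $P_d\le\gamma^w$, *strong* if $P_d>\gamma^s$, and *weak* otherwise. Unless $G=I$, the label can depend on the other coefficients $\mu_{-1}$. We define
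$$W(X)=\sup_{\mu_{-1}}\ \mathrm{Leb}\{\mu_1:\gamma^w<P_d(\mu_1,\mu_{-1})\le\gamma^s\},$$
$$\Delta(X)=\sup_{\mu}\ \sup_{0\le t\le1}\{P_d(t\mu_1,\mu_{-1})-P_d(\mu_1,\mu_{-1})\}.$$
Thus $W$ is the largest total width of the weak band. The quantity $\Delta$ is the largest loss of detection probability caused by strengthening the signal.

If $G=I$, then $P_d=\Phi(\mu_1-\ell)+\Phi(-\mu_1-\ell)$. In that case $\Delta=0$, and as $\ell\to\infty$,
$$W\to W_0:=2\{\Phi^{-1}(\gamma^s)-\Phi^{-1}(\gamma^w)\}.$$

### 3.2. The selection shift

Let $\tilde b$ minimize (2.1) with $w_1$ replaced by zero. We call $S=z_1-\tilde b_1$ the *selection shift*. It is the displacement of the first coefficient caused by shrinking the others.

**Lemma 1.** *The shift $S$ is a function of $z_{-1}$, and*
$$|z_1(z_1-S)|\le\ell^2\ \Longrightarrow\ \hat b_1=0\ \Longrightarrow\ |z_1(z_1-S)|\le V\ell^2.$$
*This remains true if some of $w_2,\dots,w_p$ are set to zero.*

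When $V$ is close to one, the nonselection region for $z_1$ is one interval for $|S|<2\ell$, and it splits into two as $|S|$ passes $2\ell$.

The next lemma allows us to discard covariates when proving lower bounds.

**Lemma 2.** *Let $T\subset\{2,\dots,p\}$.*

*(a) $W(X)$ and $\Delta(X)$ are at least as large as their values for the procedure with $w_l=0$ for all $l\in T$.*

*(b) Obtain $X'$ by projecting the columns outside $T$ onto the orthogonal complement of the columns in $T$, and standardizing again. For the same $\ell$, we have $W(X)\ge W(X')$ and $\Delta(X)\ge\Delta(X')$.*

**Proposition 1.** *For every full-rank design:*

*(a) with any nonrandom weights, $W\le2\sqrt V\,\{\Phi^{-1}(\gamma^s)-\Phi^{-1}(\gamma^w/2)\}$;*

*(b) for the adaptive Lasso, $W\le2\sqrt{2V}\,\ell/(1-\gamma^s)$.*

Part (a) combines Gaussian isoperimetry with the Lipschitz dependence of convex penalized estimators on the noise, a property used for concentration in [3]. It shows that the Lasso band is never wider than a fixed number of standard errors. Part (b) has an additional factor $\ell$. We show next that this factor is needed even for independent covariates.

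## 4. Weak Signal Band under a Gaussian Design

We let $n\to\infty$ under the following conditions.

**(C1)** $X$ is obtained by standardizing the columns of a matrix of independent $N(0,1)$ entries, and $p\le n/2$.

**(C2)** $2\log n\le\ell^2\le n^{o(1)}$.

Condition (C2) contains the universal threshold and all larger polylogarithmic thresholds. For fixed $\sigma$, it implies the tuning conditions $n\lambda\to\infty$ and $\sqrt n\lambda\to0$ of [10].

### 4.1. Order of the signal levels

**Theorem 1.** *Under (C1)–(C2), the adaptive Lasso satisfies the following.*

*(a) If $\limsup p/\sqrt n<\sqrt{2\pi}$, then $\Delta(X)\to0$ and $W(X)\to W_0$ in probability.*

*(b) If $\liminf p/\sqrt n>\sqrt{2\pi}$, then $\Delta(X)\to1$ in probability.*

In case (b), the proof gives a coefficient that is selected with probability tending to one, while its double is selected with probability tending to zero. The smaller coefficient is selected with the wrong sign, an event that $P_d$ counts as a detection. The critical dimension is modest: $\sqrt{2\pi n}$ is about 25 for $n=100$ and about 50 for $n=400$. The simulation settings of [10] lie on both sides of it.

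### 4.2. Width of the band

**Theorem 2.** *Under (C1)–(C2), there are constants $c,C>0$, depending only on $\gamma^w$ and $\gamma^s$, such that with probability tending to one the adaptive Lasso satisfies*
$$c\,W_n^*\le W(X)\le C\,W_n^*,\qquad W_n^*=\min\Big\{\ell,\ 1+\Big(\frac{\ell^2p}{n^{7/8}}\Big)^{2/3}\Big\}.$$

Table 1 states the result on the original scale.

**Table 1.** Order of the largest width of the weak band for $\theta_1$.

| Dimension | Width |
|---|---|
| $p\le n^{7/8}\ell^{-2}$ | $\sigma/\sqrt n$ |
| $n^{7/8}\ell^{-2}\le p\le n^{7/8}\ell^{-1/2}$ | $(\ell^2p/n^{7/8})^{2/3}\,\sigma/\sqrt n$ |
| $n^{7/8}\ell^{-1/2}\le p\le n/2$ | $\sqrt\lambda$ |

Lemma 1 of [10] implies that the orthogonal band has width $o(\sqrt\lambda)$. Under a Gaussian design, this holds uniformly if and only if $p=o(n^{7/8}\ell^{-1/2})$. By Proposition 1, the Lasso band has width $O(\sigma/\sqrt n)$ throughout the table.

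The exponent has the following informal explanation. Shrinkage bias can push $r$ null variables into the model. Their weights $\ell^2/|z_k|$ have Cauchy tails, and the largest is of order $r\ell^2$. The bias available to overcome these weights has Euclidean norm of order $\ell p/\sqrt n$, which allows $r^{3/2}\ell^2\asymp\ell p/\sqrt n$. A suitable set of strong signals gives each of these variables a partial correlation of order $p/(n\sqrt r)$ with $X_1$. The shift then fluctuates on the scale
$$\delta\asymp(p/n)\sqrt r\,\ell^2\asymp\ell^{5/3}(p/n^{7/8})^{4/3}.$$
Near the splitting point $S=2\ell$, such a fluctuation moves the selection boundary by $\sqrt{\ell\delta}$. The main work in the proof is to show that no choice of $\mu$ produces a larger fluctuation.

## 5. Summary and Discussion

Under a Gaussian design, the two properties behind the noise, weak and strong classification fail at different dimensions. The ordering is lost at $p=\sqrt{2\pi n}$, when the bias passed on by other variables can reach twice the threshold. The band widens only at $p=n^{7/8+o(1)}$, when the randomness of that bias becomes important.

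The results are uniform in the other coefficients. The least favourable coefficient vectors depend on the design and have many nonzero entries, so a sparsity restriction may give different thresholds. The inequality $\ell^2\ge2\log n$ is used only for the lower bound in Theorem 2. Theorem 1 and the upper bound hold whenever $\ell\to\infty$ and $\ell=n^{o(1)}$. We have not treated data-dependent tuning.

## Appendix A: Notations and Proofs

### A.1. Notations

Write $x_j=X_j/\sqrt n$. For an index set $A$, let $x_A$ be the corresponding matrix and $P_A$ the projection onto its span. Matrix norms are operator norms unless marked HS (Hilbert–Schmidt). The projection onto an interval $\mathcal I$ is $\Pi_{\mathcal I}$. Constants $c,C$ may change from line to line.

Under (C1), the $x_j$ are independent uniform unit vectors. After Lemma 2(b) is applied with a nonrandom $T$, they are again independent and uniform, in a space of dimension $n'\in[n/2,n]$. We use three standard facts about $p$ such vectors [7, 12].

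- **(G1)** If $p\le q\le n'$, then $\|G-I\|\le C\sqrt{q/n}$ with probability at least $1-2\exp(-cq)$.
- **(G2)** For a fixed unit vector $u$, $P(|x_j^Tu|>t)\le2\exp(-cnt^2)$.
- **(G3)** A function of $(x_1,\dots,x_p)$ that is 1-Lipschitz in HS norm exceeds its median by more than $t$ with probability at most $C\exp(-cnt^2)$.

Put $F=I-\Sigma$. With $E=G-I$, we have $F=E-E\Sigma E$. Let $v=G(z-\tilde b)$ and $e=Fv$, so that $z+e=\tilde b+v$. The optimality conditions for $\tilde b$ become
$$v_l=\Pi_{\mathcal I_l}(z_l+e_l),\qquad e=Fv,\qquad S=-e_1,\tag{A.1}$$
where $\mathcal I_1=\{0\}$ and $\mathcal I_l=[-\ell^2/|z_l|,\ \ell^2/|z_l|]$ for $l\ge2$. If $\|F\|\le\rho\le1/2$, these equations form a contraction. Since $|v_l|\le\min(\ell^2/|z_l|,\ |z_l|+|e_l|)$, we obtain
$$|v_l|\le\ell+|e_l|,\qquad \|e\|\le2\rho\ell\sqrt p.\tag{A.2}$$

### A.2. Proof of Lemma 1

Adding a constant to $z_1$ adds the same constant to $\tilde b_1$, so $S$ depends only on $z_{-1}$.

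Let $Q(t)$ be the minimum of (2.1), without its first penalty term, subject to $b_1=t$. Since $b_1^2\le Vb^TGb$, the function $Q(t)-t^2/(2V)$ is convex. The function $Q(t)-t^2/2$ is an infimum of affine functions, so it is concave. Thus $Q$ is differentiable, and the difference quotients of $Q'$ lie in $[1/V,1]$. As $Q'(z_1-S)=0$,
$$|z_1-S|/V\le|Q'(0)|\le|z_1-S|.$$
Finally, $\hat b_1=0$ if and only if $|z_1Q'(0)|\le\ell^2$. ∎

### A.3. Proof of Proposition 1

(a) Let $b^\pm$ minimize (2.1) with $|b_1|$ replaced by $\pm b_1$. By convexity, $\hat b_1>0$ if and only if $b_1^+>0$, and $\hat b_1<0$ if and only if $b_1^-<0$.

Write $z=\mu+\Sigma^{1/2}g$ with $g$ standard normal. Then $b_1^\pm=\mu_1+\Gamma_\pm(g)$, where $\Gamma_\pm$ does not depend on $\mu_1$. The proximal map $z\mapsto b^\pm$ is 1-Lipschitz in the $G$-norm, so $\Gamma_\pm$ is $\sqrt V$-Lipschitz.

The Gaussian isoperimetric inequality [4] states that the $t$-neighbourhood of a set of probability $\Phi(a)$ has probability at least $\Phi(a+t)$. Hence $\Phi^{-1}\{P(\hat b_1>0)\}$ increases in $\mu_1$ at rate at least $1/\sqrt V$, and $\Phi^{-1}\{P(\hat b_1<0)\}$ decreases at least at that rate. At a weak signal, one of these two probabilities lies in $(\gamma^w/2,\gamma^s]$. This gives the bound.

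(b) For $\beta>0$, the set $\{t:|t(t-S)|\le\beta\}$ has length
$$2\Big\{\sqrt{S^2/4+\beta}-\sqrt{(S^2/4-\beta)_+}\Big\}\le2\sqrt{2\beta}.$$
The law of $(z_1-\mu_1,S)$ does not depend on $\mu_1$. Lemma 1 and Fubini's theorem give $\int(1-P_d)\,d\mu_1\le2\sqrt{2V}\ell$. On the band, the integrand is at least $1-\gamma^s$. ∎

### A.4. Proof of Lemma 2

Fix $z-\mu$ and let $\mu_l\to\infty$ for $l\in T$. After translating $b_l$ by $\mu_l$, the corresponding penalties have Lipschitz constants $w_l\to0$. By strong convexity, the minimizer subject to $b_1=0$ converges. Therefore $Q'(0)$ converges to its value for $w_T=0$.

Given $z_{-1}$, this limit is a piecewise affine function of $z_1$ with finitely many pieces. Hence $|z_1Q'(0)|=\ell^2$ has probability zero in the limit problem. It follows that $P_d$ converges pointwise to the detection probability $P_d^T$ of the procedure with $w_T=0$.

That procedure is the adaptive Lasso for the columns $(I-P_T)x_j$, $j\notin T$, and its selections are invariant under rescaling of columns. So $P_d^T$ is the detection probability for $X'$ at first coefficient $\|(I-P_T)x_1\|\mu_1$. It is real analytic in $\mu_1$, and by Proposition 1(b) it is not identically $\gamma^s$. Its level set at $\gamma^s$ is therefore null.

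Fatou's lemma now gives (a) for $W$, and pointwise convergence gives (a) for $\Delta$. Part (b) follows because $\|(I-P_T)x_1\|\le1$. ∎

### A.5. Lemmas

The first lemma is the known spectral gap bound for the Gaussian Gibbs sampler; see [2].

**Lemma 3.** *For square-integrable $f$, $\ \lambda_{\min}(G)\operatorname{Var}f(z)\le\sum_k\mathbb E\operatorname{Var}\{f(z)\mid z_{-k}\}$.*

*Proof.* Write $z=\mu+\Sigma^{1/2}g$, and let $u_k$ be the $k$th column of $G^{1/2}$, a unit vector. Conditioning on $z_{-k}$ is conditioning on $Q_kg$, where $Q_k=I-u_ku_k^T$. On the Wiener chaos of order $d\ge1$, this acts as $Q_k^{\otimes d}\preceq Q_k\otimes I$. Hence $\sum_k(I-Q_k^{\otimes d})\succeq G\otimes I$. Sum over the chaoses. ∎

**Lemma 4.** *Let $p\le q$, with $q\to\infty$ and $q=o(n)$. Put $\rho=C_0\sqrt{q/n}$ and $\tau=C_0\sqrt{(\log n)/n}$, where $C_0$ is a large absolute constant. For independent uniform columns in dimension $n'\in[n/2,n]$, the following hold with probability tending to one.*

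*(a) $\|G-I\|\le\rho$, $\|F\|\le\rho$, and $\max_{k\ne l}|F_{kl}|\le\tau$.*

*(b) For every diagonal matrix $D$ with entries in $\{0,1\}$, the matrix $R=(I-FD)^{-1}F$ satisfies $\sum_{k\ne l}(|R_{lk}|-\tau)_+^2\le\rho^2$.*

*Proof.* The operator norm bounds follow from (G1). Fix $D$ and let $A=\{l:D_{ll}=0\}$. Block elimination gives
$$R=\begin{pmatrix}I-G_{AA}^{-1}&G_{AA}^{-1}G_{AA^c}\\ G_{A^cA}G_{AA}^{-1}&G_{A^cA^c}-G_{A^cA}G_{AA}^{-1}G_{AA^c}-I\end{pmatrix}.$$
For $k\ne l$, let $\tilde x_k,\tilde x_l$ be the residuals of $x_k,x_l$ on the columns in $A\setminus\{k,l\}$. Then $R_{lk}$ equals $x_k^T\tilde x_l$ divided by one of $1$, $\|\tilde x_k\|^2$, $\|\tilde x_l\|^2$, or the Gram determinant of the two residuals. On $\Omega=\{\|G-I\|\le1/4\}$, each divisor is at least $1/2$. Since $x_k$ is independent of $\tilde x_l$, (G2) shows that $\max_{k\ne l}|R_{lk}|\le\tau$ with probability $1-o(1)$, where the $o(1)$ does not depend on $D$. Taking $D=0$ proves (a).

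Let $h_D$ be the square root of the sum in (b). For two designs in $\Omega$,
$$F-F'=\Sigma(G-G')\Sigma',\qquad R-R'=(I-FD)^{-1}(F-F')(I-DF')^{-1}.$$
Thus $h_D$ is $C$-Lipschitz on $\Omega$ in HS norm. Extend it to all designs with the same constant. The extension has median zero, so (G3) gives $P(\Omega,\ h_D>\rho)\le C\exp(-cC_0^2q)$. A union bound over the $2^p$ matrices $D$ proves (b). ∎

**Lemma 5 (Concentration of the shift).** *Assume (C2) and $p\le n^{7/8}$. Put*
$$q=\max(p,\ n^{7/8}\ell^{-2}),\qquad \delta_n=\ell^{5/3}(q/n^{7/8})^{4/3}.$$
*Let $n$ be large and let the design satisfy the conclusions of Lemma 4. For every $\mu$ and $K\ge1$, there is a number $s_0$, not depending on $\mu_1$, such that*
$$P(|S-s_0|>2K\delta_n)\le CK^{-3/2}.$$

*Proof.* Put $\Lambda=2\rho\ell\sqrt q$. We have $\delta_n\ge1/\ell$ and
$$q=n^{7/8+o(1)},\quad\rho=n^{-1/16+o(1)},\quad\tau=n^{-1/2+o(1)},\quad\Lambda=n^{3/8+o(1)}.$$

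*Step 1: a small randomization.* Let $\kappa=n^{-9/32}$, and let $\omega_2,\dots,\omega_p$ be independent uniform variables on $[0,\kappa]$, independent of $z$. In (A.1), replace the intervals for $l\ge2$ by
$$\mathcal I_l=\operatorname{sgn}(z_l)\,[-\ell^2/|z_l|-\omega_l,\ \ell^2/|z_l|].$$
Call the endpoint with the sign of $z_l$ *near* and the other one *far*. Denote the new value of $-e_1$ by $S_\omega$. The bounds (A.2) still hold, because $|v_l|\le|e_l|$ whenever $v_lz_l<0$. In particular, $\|e\|\le\Lambda$.

Let $d$ be the change in $e$ caused by the randomization. The change in $v$ is $\tilde Dd+\xi$, where $\tilde D$ is diagonal with entries in $[0,1]$, and $\xi_l$ is the difference of the two projections at the original point $z_l+e_l$. Here $\xi_1=0$ and $|\xi_l|\le\kappa$. Moreover, $\xi_l\ne0$ requires $|e_l|\ge|z_l|+\ell^2/|z_l|\ge2\ell$, so $\xi$ has at most $\Lambda^2$ nonzero entries. From $d=F\xi+F\tilde Dd$ we get $\|d\|\le2\rho\|\xi\|$ and
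$$|S_\omega-S|\le\tau\|\xi\|_1+2\rho^2\|\xi\|\le\kappa(\tau\Lambda^2+2\rho^2\Lambda)=n^{-1/32+o(1)}.\tag{A.3}$$
From now on, $v$ and $e$ refer to the randomized system.

*Step 2: hubs.* For $k\ge2$, replace the $k$th equation by $v_k=t$ and solve the others. By contraction, the resulting vector $e$ is a $2\rho$-Lipschitz function of $t$. Let $\psi_k(t)$ be its $k$th coordinate. The function $\psi_k$ is determined by $\mathcal F_k=\sigma(z_{-k},\omega_{-k})$, and $e_k=\psi_k(v_k)$.

Put $B_k=|\psi_k(0)|$, and call $k$ a *hub* if $B_k>\ell$. By (A.2), $\big||e_k|-B_k\big|\le2\rho(\ell+|e_k|)$. For large $n$, this gives $B_k\le2|e_k|$ at hubs, and
$$|e_k|\le\tfrac32\max(\ell,B_k),\qquad|v_k|\le3\max(\ell,B_k),\qquad\sum_{\rm hubs}B_k^2\le4\Lambda^2.\tag{A.4}$$

*Step 3: few variables are close to changing status.* Let $g_l$ be the distance from $z_l+e_l$ to the endpoints of $\mathcal I_l$, and put $N(s)=\#\{l\ge2:g_l\le s\}$. We claim that, uniformly for $0<s\le48\tau\Lambda$,
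$$\mathbb EN(s)\le n^{31/32+o(1)}s,\qquad \mathbb EN(s)^2\le n^{55/32+o(1)}s.\tag{A.5}$$
Let $N_+$ and $N_-$ be the counts for near and far endpoints. If $z_l+e_l$ is within $s$ of an endpoint $t$, then $|v_l-t|\le s$, and so
$$|z_l+\psi_l(t)-t|\le2s.\tag{A.6}$$
Given $\mathcal F_l$, the variable $z_l$ is normal with variance one. We treat $z_l=y>0$; the other sign is symmetric.

At the near endpoint $t=\ell^2/y$, the expression in (A.6) increases in $y$ with slope at least one. Its conditional probability is therefore at most $Cs$, and $\mathbb EN_+\le Cqs$.

For the second moment, put $s'=n^{-1/24}\ge s$. An index $j$ counted by $N_+$ has either $|e_j|>s'$ or $\big||z_j|-\ell\big|\le2s'$. Hence, for every $l$,
$$N_+\le1+\Lambda^2/s'^2+\#\{j\ne l:\big||z_j|-\ell\big|\le2s'\}.$$
The right side is $\mathcal F_l$-measurable and has mean at most $n^{5/6+o(1)}$. Multiply by the indicator that $l$ is counted, condition on $\mathcal F_l$, and sum over $l$. This gives $\mathbb EN_+^2\le n^{41/24+o(1)}s$.

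An index counted by $N_-$ has $|e_l|\ge2\ell-s$, so it is a hub by (A.4). Let $\chi(y,\omega_l)$ be the expression in (A.6) at $t=-\ell^2/y-\omega_l$. Its slope in $\omega_l$ lies in $[1/2,3/2]$. Given $y$, the event (A.6) thus has probability at most $8s/\kappa$, and it is impossible unless $|\chi(y,0)|\le2s+2\kappa$. Almost everywhere,
$$\partial_y\chi(y,0)=1-(1-\psi_l')\ell^2/y^2.$$
This is at least $\rho$ for $y\ge(1+4\rho)\ell$ and at most $-\rho$ for $y\le(1-4\rho)\ell$. The possible values of $y$ therefore have measure at most
$$8\rho\ell+8(s+\kappa)/\rho\le n^{-1/16+o(1)}.$$
So, given $\mathcal F_l$, a hub is counted with probability at most $n^{7/32+o(1)}s$. There are always at most $4\Lambda^2$ hubs. Thus $\mathbb EN_-\le n^{31/32+o(1)}s$ and $\mathbb EN_-^2\le n^{55/32+o(1)}s$.

Since $41/24<55/32$, this proves (A.5). In particular, all $g_l$ are positive almost surely.

*Step 4: changing one coordinate.* Let $z'$ differ from $z$ only in coordinate $k\ge2$, and put $d=e'-e$. Let $D_{ll}$ indicate that $z_l+e_l$ is interior to $\mathcal I_l$, and let $R$ be as in Lemma 4. Both matrices depend only on $(z,\omega)$, and $\|R\|\le2\rho$.

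Define $\xi$ by $v'-v=Dd+\xi$. Then $d=R\xi$, and
$$\xi_1=0,\qquad|\xi_k|\le2|v_k'-v_k|,\qquad|\xi_l|\le(|d_l|-g_l)_+\quad(l\ne1,k).$$
The last bound holds because the error in linearizing the projection is 1-Lipschitz in $d_l$ and vanishes for $|d_l|\le g_l$.

Put $h_{lk}=(|R_{lk}|-\tau)_+$ and $h_k^2=\sum_{l\ne k}h_{lk}^2$. Let $J\ge|\xi_k|$, write $N=N(J\tau)$, and let $\xi^\circ$ be $\xi$ with its $k$th entry set to zero. For $l\ne1,k$,
$$|\xi_l|\le J\tau\,\mathbf 1(g_l\le J\tau)+Jh_{lk}+|(R\xi^\circ)_l|.\tag{A.7}$$
Taking norms gives $\|\xi^\circ\|\le2J(\tau\sqrt N+h_k)$.

Since $R=F+FDR$, we have $|R_{1l}|\le\tau+c_l$ for $l\ge2$, where $\|c\|\le2\rho^2$. Inserting (A.7) in $d_1=\sum_lR_{1l}\xi_l$ yields
$$|d_1|\le J(\tau+c_k)+J\tau(\tau N+2\rho^2\sqrt N)+2\rho Jh_k+4\rho^2\|\xi^\circ\|.$$
With $a_k=c_k+\rho h_k$, Lemma 4(b) therefore gives
$$|S_\omega'-S_\omega|\le CJ\big\{a_k+\tau+\tau^2N(J\tau)+\rho^2\tau\sqrt{N(J\tau)}\big\},\qquad\|a\|\le3\rho^2.\tag{A.8}$$

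*Step 5: a truncated variance.* Put $\delta=K\delta_n$. Let $s_\omega$ be the smallest median of $S_\omega$ given $\omega$, and let $f=\Pi_{[-\delta,\delta]}(S_\omega-s_\omega)$. Since $f$ has conditional median zero, Lemma 3 gives
$$\delta^2P(|S_\omega-s_\omega|\ge\delta)\le4\,\mathbb E\operatorname{Var}(f\mid\omega)\le8\sum_{k\ge2}\mathbb E\operatorname{Var}(f\mid z_{-k},\omega).\tag{A.9}$$
Whether $k$ is a hub is determined by the conditioning variables, so we treat the two cases separately.

Suppose $k$ is not a hub. Then $S_\omega$ is locally Lipschitz in $z_k$; near $z_k=0$, the $k$th projection is inactive. When all $g_l$ are positive, a small change of $z_k$ gives $\xi^\circ=0$. If $D_{kk}=1$, then $\xi_k=z_k'-z_k$. Otherwise $\xi_k$ is the displacement of an endpoint, which moves at speed $\ell^2/z_k^2\le v_k^2/\ell^2\le9$. Hence $|\partial S_\omega/\partial z_k|\le9|R_{1k}|$. By the one-dimensional Gaussian Poincaré inequality, the non-hubs contribute at most $C\rho^2$ to (A.9).

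Suppose $k$ is a hub, and let $z_k'$ be a conditionally independent copy of $z_k$. By symmetry, the conditional variance is the conditional mean of $(f'-f)^2\mathbf 1(|z_k'|\le|z_k|)$. On this event, (A.4) shows that (A.8) applies with
$$J_k=4\min(\ell^2/|z_k'|+1,\ 3B_k)\in[4,\ 24\Lambda].$$
Given $(z,\omega)$, we have $P(J_k>t)\le C\ell^2/t$, and therefore $\mathbb EJ_k^{3/2}\le C\ell^2B_k^{1/2}$.

For the term $J_ka_k$ in (A.8), use $|f'-f|\le2\delta$ and $\min(\delta^2,t^2)\le\delta^{1/2}t^{3/2}$. By Hölder's inequality and (A.4), its total contribution is at most
$$C\delta^{1/2}\ell^2\,\mathbb E\sum_{\rm hubs}a_k^{3/2}B_k^{1/2}\le C\delta^{1/2}\ell^2\rho^3\Lambda^{1/2}\le C\delta^{1/2}\delta_n^{3/2}.$$

For the other terms, let $j$ run through the powers of two in $[4,48\Lambda]$. At most $C\Lambda^2/j^2$ hubs have $12B_k>j/2$. Given $(z,\omega)$, the expected number of hubs with $J_k\in(j/2,j]$ is thus at most $C\ell^2\Lambda^2/j^3$. By (A.5), these terms contribute at most
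$$C\sum_j\frac{\ell^2\Lambda^2}{j}\big\{\tau^2+\tau^4\,\mathbb EN(j\tau)^2+\rho^4\tau^2\,\mathbb EN(j\tau)\big\}\le n^{-1/32+o(1)}.$$

Since $\delta_n\ge1/\ell$, (A.9) now gives $P(|S_\omega-s_\omega|\ge K\delta_n)\le CK^{-3/2}$. The same bound holds for some fixed value of $\omega$. Take $s_0=s_\omega$ for this value and apply (A.3). ∎

### A.6. Proof of Theorem 1

First suppose that $p=O(\sqrt n)$, in dimension $n'\in[n/2,n]$. Lemma 4 applies with $\rho\asymp n^{-1/4}$, and $V-1\le\rho$.

The function $\varphi(t)=\operatorname{sgn}(t)\min(|t|,\ell^2/|t|)$ is 1-Lipschitz and bounded by $\ell$. By (A.1), $|v_k-\varphi(z_k)|\le|e_k|$ for $k\ge2$. Hence, by (A.2),
$$\Big|S+\sum_{k\ge2}F_{1k}\varphi(z_k)\Big|\le2\rho^2\ell\sqrt p\le n^{-1/4+o(1)}.$$
The sum has variance at most $2\rho^2$ by the Gaussian Poincaré inequality. Thus, uniformly in $\mu$,
$$S=s+o_P(1),\qquad s=-\sum_{k\ge2}F_{1k}\,\mathbb E\varphi(z_k).$$
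Given $x_1$, the entries $G_{1k}$ are independent, with $\mathbb E|G_{1k}|\sim\sqrt{2/(\pi n')}$ and second moment $1/n'$. Therefore
$$M:=\sum_{k\ge2}|F_{1k}|=\sum_{k\ge2}|G_{1k}|+O(\sqrt p\,\rho^2)=p\sqrt{\frac{2}{\pi n'}}+o_P(1).$$
We always have $|s|\le\ell M$. The choice $\mu_k=-\ell\operatorname{sgn}(F_{1k})$ gives $s\ge(\ell-2)M$.

(a) Here $n'=n$, and $|s|\le(2-\eta)\ell$ for some $\eta>0$ and all $\mu$. When $|S|<2\ell$, both sets in Lemma 1 are intervals in $z_1$. Their endpoints are within $o_P(1)$ of $t_\pm=s/2\pm\sqrt{s^2/4+\ell^2}$. Uniformly in $\mu$, it follows that
$$P_d=\Phi(\mu_1-t_+)+\Phi(t_--\mu_1)+o(1).$$
Since $t_+$ and $-t_-$ are at least $(\sqrt2-1)\ell\to\infty$, on each half-line one term is $o(1)$ and the other increases with $|\mu_1|$. Both assertions follow.

(b) By Lemma 2(b), we may take $p=\lceil(1+\eta)\sqrt{2\pi n}\rceil$ for a small $\eta>0$. Choose $\mu_{-1}$ with $(2+\eta)\ell\le s\le C\ell$. At $\mu_1=s/2$,
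$$|z_1(z_1-S)|/\ell^2\ge(1+\eta/2)^2-o_P(1).$$
At $\mu_1=s$, the same ratio is $o_P(1)$. By Lemma 1, the two detection probabilities tend to one and zero, respectively. ∎

### A.7. Proof of Theorem 2

#### Upper bound

With probability tending to one, $V\le3$, because $1/V$ is the squared length of the projection of $x_1$ onto an independent subspace of dimension at least $n/2$. Proposition 1(b) then gives $W\le C\ell$. This suffices when $p>n^{7/8}$.

Otherwise apply Lemma 5, and note that
$$\sqrt{\ell\delta_n}=\max\{1,\ (\ell^2p/n^{7/8})^{2/3}\}.$$
Choose a constant $K$ such that, with $\delta=2K\delta_n$, the pair $(z_1,S)$ falls outside the rectangle
$$[\mu_1-K,\ \mu_1+K]\times[s_0-\delta,\ s_0+\delta]$$
with probability less than $\min(\gamma^w,1-\gamma^s)$. If $\delta>\ell$, the bound $W\le C\ell$ again suffices, so assume $\delta\le\ell$.

If $|t(t-s)|\le\ell^2$ throughout the rectangle, Lemma 1 shows that $\mu_1$ is noise. If $|t(t-s)|>V\ell^2$ throughout, it is strong. So for a weak signal, the rectangle contains a point with $|t(t-s)|=\beta\in[\ell^2,V\ell^2]$. At that point, $t$ is one of the four numbers
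$$s/2\pm\sqrt{(s^2/4\pm\beta)_+}.$$
As $s$ and $\beta$ vary over their ranges, each of these varies by at most $C(\sqrt{\ell\delta}+\ell\sqrt{V-1})$. Also $\ell\sqrt{V-1}\le\ell\sqrt\rho\to0$. The band is therefore covered by four intervals of length $C\sqrt{\ell\delta_n}$.

#### Lower bound

Lemma 2(b) with $T=\{2,\dots,p\}$ gives $W\ge W_0-o(1)$. We may therefore assume $p\ge K_0n^{7/8}\ell^{-2}$, for a large constant $K_0$ chosen last.

*Step 1: parameters.* Let $Y$ be standard Cauchy. Put $\gamma=(\gamma^w+\gamma^s)/2$ and $\eta=(\gamma^s-\gamma^w)/30$, and define $y_0$ by $P(Y>y_0)=\gamma$. For a small constant $c_0$, set
$$m=\big\lfloor\tfrac13\min(p,\ n^{7/8}\ell^{-1/2})\big\rfloor,\qquad r=2\Big\lfloor c_0\Big(\frac m{\ell\sqrt n}\Big)^{2/3}\Big\rfloor.$$
Thus $m=n^{7/8+o(1)}$ and $r=n^{1/4+o(1)}$.

By Lemma 2(b), we may keep only $1+r+2m$ columns, in dimension $n'\in[n/2,n]$. Split the indices other than 1 into sets $H$, $\mathcal P$ and $L$, of sizes $r$, $m$ and $m$. Put $H^+=\{1\}\cup H$ and
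$$B=\frac{r\ell^2}{\eta},\qquad\delta=\frac{m\sqrt r\,\ell^2}{\sqrt{2\pi}\,n'},\qquad s_0=2\ell-y_0\delta.$$
Then $\delta\le C\sqrt{c_0}\,\ell$. For fixed $c_0$, we have $\sqrt{\ell\delta}\asymp W_n^*$, and in particular $\delta\ge c/\ell$. We use Lemma 4 with $q=3m$.

*Step 2: the unpenalized variables.* Let $U=x_{H^+}G_{H^+H^+}^{-1/2}$, which has orthonormal columns. In $\mathbb R^{r+1}$, put $f_1=(1,0,\dots,0)^T$ and $f_2=(0,1,\dots,1)^T/\sqrt r$. Define
$$T=\{l\in\mathcal P:(f_1^TU^Tx_l)(f_2^TU^Tx_l)>0\},\qquad A=H^+\cup T.$$
By Lemma 2(a), it suffices to treat the procedure with $w_T=0$.

Two coordinates of a uniform unit vector have mean absolute product $2/(\pi n')$. Given $x_{H^+}$, the matrix $\sum_{l\in T}U^Tx_lx_l^TU$ therefore has mean $(m/n')\Xi$, where
$$\Xi=\tfrac12I+\tfrac1\pi(f_1f_2^T+f_2f_1^T).$$
Each entry has variance at most $3m/n'^2$, so the deviation from the mean is $O_P(r\sqrt m/n)$ in HS norm. By (G1), $\|G_{TT}^{-1}-I\|=O_P(\rho)$ and $\|G_{H^+H^+}-I\|=O_P(\sqrt{r/n})$. Consequently, with probability tending to one,
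$$(G_{AA}^{-1})_{H^+H^+}=\{x_{H^+}^T(I-P_T)x_{H^+}\}^{-1}=I+\frac m{n'}\{\Xi+O(n^{-1/16+o(1)})\}$$
in operator norm. Reading off the first row gives
$$\sum_{k\in H}\Big|(G_{AA}^{-1})_{1k}-\frac m{\pi n'\sqrt r}\Big|\le\frac{\delta}{\ell^2}\,n^{-1/16+o(1)}.\tag{A.10}$$

*Step 3: the small coefficients.* Choose signs $\varsigma_k$, $k\in H$, half of them positive, and put
$$u=-s_0x_1+B\sum_{k\in H}\varsigma_kx_k.$$
Let $\nu\sim\sqrt{2/(\pi n')}$ be the mean absolute value of a coordinate of a uniform unit vector. Set $\mu_l=0$ on $H\cup\mathcal P$, and
$$\mu_l=a\operatorname{sgn}(x_l^Tu)\quad(l\in L),\qquad a=\|u\|/(m\nu).$$
The value of $\mu_T$ is immaterial because $w_T=0$. Given the columns outside $L$, the vector $x_L\mu_L$ has mean $u$. Since $\|u\|\sim B\sqrt r$, we have $a\le Cc_0^{3/2}\ell/\eta$. Fix $c_0$ so small that
$$a\le\ell/20,\qquad\delta\le\ell/16,\qquad P(Y<y_0-\ell/\delta)\le\eta.$$

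Let $x_k^*$, $k\in A$, be the columns of $x_AG_{AA}^{-1}$. Their norms are at most 2. With probability tending to one,
$$\begin{aligned}
&\max_{k\in H^+}|x_k^{*T}(x_L\mu_L-u)|\le n^{-1/16+o(1)},\\
&\max_{k\in H,\ l\notin A}|x_l^Tx_k^*|\le C\tau,\\
&\max_{l\notin A}|x_l^T(I-P_A)x_L\mu_L|\le a+o(1).
\end{aligned}\tag{A.11}$$
The first line concerns sums of $m$ conditionally independent centred sub-Gaussian variables of scale $Ca/\sqrt n$.

For the second line, condition on $T$ and $x_A$. The remaining columns are then independent. Each has density at most 2 relative to the uniform law, and this density depends only on $P_Ax_l$. So (G2) applies.

For the third line, condition also on all $P_Ax_l$, which determines $\mu_L$. The vectors $(I-P_A)x_l$ have independent uniform directions in dimension at least $n/4$. The term involving $\mu_l$ itself is at most $a$. By (G2), the sum of the other terms is $O(\tau a\sqrt m)=o(1)$, uniformly in $l$.

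We now fix a design with these properties. All remaining probabilities refer to the noise.

*Step 4: an explicit solution.* Write the standardized response as $y=x_1\mu_1+x_L\mu_L+\varepsilon$, with $\varepsilon$ standard normal. Put $v_k=\varsigma_k\ell^2/|z_k|$ on $H$, and $v_k=0$ on $\{1\}\cup T$. Consider
$$b_A=G_{AA}^{-1}(x_A^Ty-v_A),\qquad b_{A^c}=0.$$
We show that $b=\tilde b$ with probability at least $1-8\eta-o(1)$.

The density of each $z_k$ is at most $1/\sqrt{2\pi}$, so
$$P\Big(\sum_{k\in H}z_k^{-2}>t^2\Big)\le\sum_{k\in H}\mathbb E\min\{1,(tz_k)^{-2}\}\le2r/t.$$
Hence $\|v_A\|\le B/4$ with probability at least $1-8\eta$. On this event, (A.11) gives $|b_k-\varsigma_kB|\le B/2+O_P(\ell)$ uniformly on $H$. So each $b_k$, $k\in H$, has the sign of $v_k$.

For $l\notin A$,
$$x_l^T(y-x_Ab_A)=x_l^T(I-P_A)\varepsilon+x_l^T(I-P_A)x_L\mu_L+\sum_{k\in H}v_kx_l^Tx_k^*.$$
The last term is at most $C\tau\sqrt rB=n^{-1/8+o(1)}$ in absolute value. The variables $x_l^T(I-P_A)\varepsilon$ and $z_l-\mu_l$ are centred normal with variance at most $1+\rho$. There are at most $4m$ of them. Since $0.94^2>7/8$ and $\ell^2\ge2\log n$, all are bounded by $0.94\ell$ with probability tending to one. Therefore
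$$|z_l|\,|x_l^T(y-x_Ab_A)|\le\{0.99\ell+o(1)\}^2<\ell^2.$$
This verifies all the optimality conditions.

*Step 5: the law of the shift.* When $b=\tilde b$, (A.11) gives
$$S=s_0+\sum_{k\in H}(G_{AA}^{-1})_{1k}v_k+(z_1-\mu_1-x_1^{*T}\varepsilon)+o(\delta).$$
The term in parentheses has variance $V-(G_{AA}^{-1})_{11}\le\rho$, so it is $o_P(\delta)$. With probability tending to one, $\min_{k\in H}|z_k|\ge1/n$. Also $\mathbb E\{|z_k|^{-1}\mathbf 1(|z_k|\ge1/n)\}\le C\log n$. Hence (A.10) yields, outside an event of probability $8\eta+o(1)$,
$$S=s_0+\delta\{Y_n+o_P(1)\},\qquad Y_n=\sqrt{\frac2\pi}\ \frac1r\sum_{k\in H}\frac{\varsigma_k}{|z_k|}.\tag{A.12}$$

The identity $F=E-E\Sigma E$ gives $|F_{kk}|\le2\rho^2$. Thus
$$\|\Sigma_{HH}-I\|_{HS}^2\le4r\rho^4+r^2\tau^2\le C\delta^2/\ell^4+o(1)\to0.$$
By Pinsker's inequality, the law of $z_H$ approaches $N(0,I_r)$ in total variation.

For independent standard normal $g,g'$, the variable $1/|g|-1/|g'|$ is symmetric, with two-sided tail asymptotic to $2\sqrt{2/\pi}/t$. Its characteristic function is therefore $1-\sqrt{2\pi}|t|+o(|t|)$ near zero. Pairing the positive and negative terms in $Y_n$ shows that $Y_n$ converges in distribution to $Y$.

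*Step 6: the band.* Choose $c_1\le1$ with $9c_1^2/\pi\le\eta$, and put $h=c_1\sqrt{\ell\delta}\le\ell/4$. Take $K_0$ so large that $P(|z_1-\mu_1|>h)\le\eta$.

Suppose $|\mu_1-\ell|\le h$. With probability at least $1-\eta$, we have $|z_1-\ell|\le2h$, and then
$$z_1-\ell^2/z_1<\ell,\qquad2\ell\le z_1+\ell^2/z_1\le2\ell+8c_1^2\delta.$$
Also $(V-1)\ell=o(\delta)$. On this event, Lemma 1 shows that the first variable is selected if $S>2\ell+9c_1^2\delta$, and is not selected if $\ell\le S\le2\ell$. By (A.12), uniformly in these $\mu_1$,
$$P_d\ge P(Y>y_0+9c_1^2)-9\eta-o(1),$$
$$P_d\le P(Y>y_0)+P(Y<y_0-\ell/\delta)+9\eta+o(1).$$
Thus $|P_d-\gamma|\le10\eta+o(1)<(\gamma^s-\gamma^w)/2$. The whole interval $[\ell-h,\ell+h]$ is weak, and $W\ge2h\ge cW_n^*$. ∎
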